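# The exact price of bandit feedback for mistake-bounded online multiclass learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

We compare two models of deterministic online classification with $k$ labels. In the *standard model* each round ends with the correct label being revealed. In the *bandit model* the learner is told only whether it was right. Let $\mathrm{opt}_{\rm std}(F)$ and $\mathrm{opt}_{\rm bandit}(F)$ be the optimal mistake bounds for a class $F$. Their worst-case ratio is known to be $(1+o(1))k\ln k$. We determine it exactly for every sufficiently large $k$:
$$\sup_F\frac{\mathrm{opt}_{\rm bandit}(F)}{\mathrm{opt}_{\rm std}(F)}=\frac1{p_k},$$
where $p_k\in(0,1/2)$ solves $-p\ln p-(1-p)\ln(1-p)=\ln\frac k{k-1}$.

**Keywords:** Mistake bounds, multiclass classification, bandit feedback, random coding.

## 1. Introduction

The mistake-bound model (Littlestone, 1988) has two multiclass versions (Auer et al., 1995). In both, a deterministic learner knows a class $F$ of functions from a set $X$ to $Y=\{0,\dots,k-1\}$, but not the target $f\in F$. In round $t$ it sees $x_t\in X$ and predicts $\hat y_t$. It is then told

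- the label $f(x_t)$, in the *standard model*;
- whether $\hat y_t=f(x_t)$, in the *bandit model*.

The *price of bandit feedback* is the least $c_k$ such that, for every $F$,
$$\mathrm{opt}_{\rm bandit}(F)\le c_k\,\mathrm{opt}_{\rm std}(F).$$
Auer and Long (1999) proved $c_k\le(2.01+o(1))k\ln k$. Long (2020) lowered the leading constant to 1 and used linear functions over finite fields to show that 1 is optimal. Geneson (2021) repaired a step in that lower bound.

This paper finds $c_k$ itself, with no error term, for all large $k$. The main work is a lower bound showing that the known weighted voting algorithm, suitably tuned, achieves the optimal ratio.

**Previous work.** Geneson and Tang (2024) showed that the worst bandit bound is superadditive in the standard bound, so that $c_k$ is a limit. They also found its order of growth when the standard bound is 2. Daniely and Helbertal (2013) and Filmus et al. (2024) treat agnostic and randomized learning.

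Our upper bound uses the algorithm of Auer and Long (1999) and Long (2020), and changes only its parameter. The resulting entropy equation resembles the sphere bounds for expert advice and liar games (Cesa-Bianchi et al., 1996; Cooper and Ellis, 2009). The lower bound borrows four tools from information theory: random codes with threshold decoding (Shannon, 1957), binning (Slepian and Wolf, 1973), chaining of blocks (Cover and El Gamal, 1979), and the use of random permutations against an adversary (Ahlswede, 1986).

## 2. Preliminaries and main results

### 2.1 Definitions

Let $\mathrm{opt}_{\rm bs}(k,M)$ be the largest value of $\mathrm{opt}_{\rm bandit}(F)$ over classes with $k$ labels and $\mathrm{opt}_{\rm std}(F)=M$. Thus $c_k=\sup_{M\ge1}\mathrm{opt}_{\rm bs}(k,M)/M$.

Let $H(p)=-p\ln p-(1-p)\ln(1-p)$. For $k\ge3$ we have $H(1/k)>\ln\frac k{k-1}$, so there is a unique $p_k\in(0,1/k)$ with
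$$H(p_k)=\ln\frac k{k-1}.$$
Since $H(p)=p(\ln(1/p)+1+O(p))$,
$$\frac1{p_k}=k\left(\ln k+\ln\ln k+1+O\!\left(\frac{\ln\ln k}{\ln k}\right)\right).\tag{1}$$

### 2.2 Results

**Theorem 1** *There is a $k_0$ such that, for every integer $k\ge k_0$,*
$$c_k=\lim_{M\to\infty}\frac{\mathrm{opt}_{\rm bs}(k,M)}M=\frac1{p_k}.$$

Long's theorem lets $k$ grow before $M$ and identifies the first term of (1). Here $k$ is fixed. The value of $k_0$ given by our proof is very large.

### 2.3 The extremal case

For every sequence of bandit predictions, a hard class needs a target that contradicts them all. Our targets follow a default rule selected by a *seed*. On the fraction $p$ of steps where the default is predicted, the target *lies* by taking another label. Each lie has $k-1$ possible values, so the lies carry a *message*. When $p>p_k$, the message is long enough to specify later seeds, and a standard learner that sees the examples in order errs essentially only on lies.

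The difficulty is that the standard adversary can skip lies and so hide later seeds. We must ensure that a hidden seed costs the learner no more than the skipped lies would have.

**Parameters.** Throughout the lower bound, $k$ is sufficiently large, and $O$ and $\Theta$ hide absolute constants. Put
$$\lambda=\ln k,\quad \mu=\ln\lambda,\quad \delta=\lambda^{-1/2},\quad d=\lceil\delta k\rceil,\quad \kappa=\frac{\ln\mu}{10\lambda}.$$
Note that $\kappa\lambda\to\infty$ with $k$. For $p\in(p_k,2p_k)$, let
$$q=\frac{1-p}{k-1},\qquad D=\ln k-H(p)-(1-p)\ln(k-1),\qquad \varepsilon=\ln(k-1)-\frac Dp.$$
Then $p\varepsilon=H(p)-H(p_k)>0$. Fix any such $p$ for which $\varepsilon\le1/k$. By (1), $p<1/k<q$ and $pd=\Theta(\delta^3)$.

**Systems.** A system has $L$ *windows*, numbered $1,\dots,L$ and grouped into intervals called *blocks*. Its *size* is $m=pdL$. A *node* is a string over $Y$ of length less than $d$. A *query* is a pair $(i,v)$ of a window and a node. A *path* is a sequence $h=(h_1,\dots,h_L)$ with $h_i\in Y^d$. A function $f$ from queries to $Y$ *avoids* $h$ if
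$$f(i,h_{i,1}\cdots h_{i,t-1})\ne h_{i,t}\qquad\text{for all }i,t.$$

The system specifies a set $P$ of paths, finite sets $Z$ of seeds and $E$ of messages, and a map $z:P\to Z$. For each $h\in P$ and $e\in E$, it specifies a function $f_{h,e}$ that avoids $h$. Each $f_{h,e}$ has a designated list of lies. A lie belongs to one window, and certain queries in that window are said to *expose* it.

**The game.** An adversary fixes $(h,e)$ and makes distinct queries in any order. Before each prediction, the learner is shown $h$ on all blocks preceding that of the query. After predicting, it gets the value of $f_{h,e}$. An *informed* learner is also given $z(h)$ at the start, and an *uninformed* learner is not.

At any moment, let $u$ be the number of lies not yet exposed. Let $N$ be the number of $e'\in E$ for which $f_{h,e'}$ agrees with the answers so far.

**Families.** A *family with parameters* $(\alpha,\beta,\gamma,\zeta,\Delta)$ is a sequence of systems with $m\to\infty$, with $o(m)$ blocks and $m+o(m)$ lies per function, such that:

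- **(F1)** $|P|\ge k^{dL}\exp(-\alpha m-o(m))$, $\ \ln|E|=\beta m+o(m)$, and $\ln|Z|=\zeta m+o(m)$.
- **(F2)** At every moment, $\ln N\le\beta u+o(m)$.
- **(F3)** Some informed learner has, at every moment, made at most $m-\gamma u+o(m)$ mistakes. Some uninformed learner satisfies the same bound with $\Delta m$ added.

The $o(m)$ terms are for fixed $k$ and $p$, and are uniform over the adversary's choices. We freely discard finitely many systems from a family.

A family is *complete* if $P$ always contains every path.

For $a\in Y$ and $b\in Y\cup\{*\}$, define the *shape*
$$\sigma_{a,b}(v)=\begin{cases}b&\text{if $b\ne*$ and neither $a$ nor $b$ occurs in $v$,}\\ a&\text{otherwise.}\end{cases}$$
A family is *tame* if it has the following two properties.

- **(T1)** In each window $i$, the function $f_{h,e}$ is a shape altered at some prefixes of $h_i$, at most one for each lie in that window. Only $O(m/\lambda)$ lies are not the first in their window.
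- **(T2)** Each $h\in P$ has a set of *marked* windows. In an unmarked window $i$, no $f_{h,e}$ takes a value occurring in $h_i$. For each set $T$ of windows, at most $(3\delta)^{|T|}k^{dL}$ paths in $P$ have all of $T$ marked.

The extremal classes will come from a complete family with $\Delta=0$.

## 3. Lower bounds

We first build a family in which a hidden seed is cheap. We then give two transformations. One removes seeds, and the other makes a family complete.

**Lemma 2** *There is a tame family with parameters $(\alpha,\beta,1,\zeta,\zeta/\lambda-\kappa)$, where $\beta=\ln(k-1)$ and $0<\alpha<\beta-\zeta\le k^{-1/2}$.*

The construction is random. Split $Y$ into $Y_0$, of size $\lceil k/\lambda\rceil$, and its complement $Y_1$. Given $(a,b)$, generate $w\in Y^d$ one letter at a time. After the prefix $v$, the next letter is $\sigma_{a,b}(v)$ with probability $p$, and is each other label with probability $q$. Call this law $W(\cdot\mid a,b)$.

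We use two laws for $(a,b)$, with $a$ uniform on $Y_0$ in both. In the *dense* case, $b=*$. In the *sparse* case, $b$ is independent of $a$, equals $*$ with probability $1-\delta$, and is otherwise uniform on $Y_1$. Define the mutual informations $I_1=I(a;w)$ and $I_2=I(b;w\mid a)$ in the sparse case, and $I_3=I(a;w)$ in the dense case.

**Lemma 3**

*(a) $0\le dD-I_1-I_2\le2\lambda/k$ and $0<dD-I_3\le2\lambda/k$.*

*(b) $I_2\ge\mu/(3\lambda)$.*

*(c) In the sparse case, $\Pr(b=y\mid a,w)\le2/k$ for each $y\in Y_1$. If $a$ does not occur in $w$, this probability is at most $2\delta/k$.*

**Proof:** See Appendix A. ∎

**The experiment.** Take $L$ large, so that $L=\Theta(m\lambda^{3/2})$. Use three blocks, of lengths
$$L_1=\lfloor m\lambda/\sqrt\mu\rfloor,\qquad L_2=\lfloor9m\lambda\rfloor,\qquad L_3=L-L_1-L_2.$$
The windows of blocks 1 and 2 are sparse, and those of block 3 are dense.

Draw three codebooks, with all symbols independent and distributed as above. For $j=1,2$, a codeword of $Z_j$ gives the symbols $a_i$ of block $j$. A codeword of $Z_0$ gives the symbols $b_i$ of blocks 1 and 2 and the symbols $a_i$ of block 3. The sizes are $|Z_j|=\lceil\exp(J_j-2m^{2/3})\rceil$, where
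$$J_1=L_1I_1,\qquad J_2=L_2I_1,\qquad J_0=(L_1+L_2)I_2+L_3I_3.$$
Let $Z=Z_0\times Z_1\times Z_2$. By Lemma 3(a), $\ln|Z|=\zeta m+o(m)$, with
$$\zeta=D/p-\alpha,\qquad 0<\alpha=O(\lambda^{5/2}/k).\tag{2}$$
In particular, $\alpha<\ln(k-1)-\zeta=\alpha+\varepsilon\le k^{-1/2}$.

Choose $z\in Z$ uniformly. Its three codewords are *true*, and all others are *false*. They determine each $(a_i,b_i)$. Draw the $h_i$ independently from $W(\cdot\mid a_i,b_i)$.

Step $(i,t)$ is a lie if $h_{i,t}=\sigma_{a_i,b_i}(v)$, where $v=h_{i,1}\cdots h_{i,t-1}$ is its node. Give each lie an independent uniform *value* in $Y\setminus\{h_{i,t}\}$. A lie is *spread* if all of the following hold:

- it is the first lie in a sparse window with $b_i=*$;
- its value is in $Y_1$;
- its value does not occur in its node.

In window $i$, let $f$ be $\sigma_{a_i,y}$ if there is a spread lie with value $y$, and $\sigma_{a_i,b_i}$ otherwise. Then alter $f$ at the node of each non-spread lie to take that lie's value. A spread lie thus looks exactly like a symbol of a codeword in $Z_0$.

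The function $f$ avoids $h$. Indeed, along $h_i$, a spread value $y$ is used up to and including the step at which $a_i$ first occurs, and $y$ is not a letter of that part of $h_i$. At every other step, $f$ either takes a lie's value or takes the default at a step that is not a lie.

Call a lie *stray* if it is not first in its window, or is a non-spread lie in a sparse window, or has a value in $Y_0$.

The *score* of a codeword on a set of windows is the sum, over those windows, of
$$\ln\frac{\Pr(\text{its symbol}\mid\text{data})}{\Pr(\text{its symbol})}.$$
The probabilities are those of the single-window model. The data is $h_i$, except for $Z_0$ in a sparse window, where it is $(a_i,h_i)$. The true codeword's expected score is the corresponding sum of mutual informations. A codeword *passes* on the set if its score is at least that sum minus $m^{2/3}$.

A *match* of a codeword is a window in which its symbol is one of the values of $f$. Put
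$$r_0=\left\lceil\frac{\ln|Z_0|}\lambda-2\kappa m\right\rceil,\qquad r_j=\left\lceil\frac{\ln|Z_j|+m}\lambda\right\rceil\quad(j=1,2).$$

**Lemma 4** *With probability tending to 1 as $L\to\infty$, the experiment succeeds in the following sense.*

*(S1) The number of lies is within $m^{2/3}$ of $m$, and $O(m/\lambda)$ of them are stray.*

*(S2) In each codebook, the true codeword passes on the set of all its windows, and no other codeword does. The true codeword of $Z_0$ also passes on block 1, and on the union of blocks 1 and 2.*

*(S3) For $j=1,2$, no false codeword of $Z_j$ has $r_j$ or more matches. For $B=1,2,3$, no false codeword of $Z_0$ both passes on the union of the blocks before $B$ and has $r_0$ or more matches in blocks $1,\dots,B$.*

**Proof:** See Appendix B. ∎

**Proof (of Lemma 2):** Fix codebooks for which success has probability at least $3/4$. Call $(h,z)$ *good* if at least half of the assignments of values to its lies give success. Good pairs have total probability at least $1/2$.

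Let $P$ be the set of paths in good pairs. By (S2), such a path determines the true codewords of $Z_1$ and $Z_2$, and then that of $Z_0$. This defines $z(h)$. Take $|E|=\lfloor\frac12(k-1)^{m-m^{2/3}}\rfloor$, and for each $h\in P$ let the messages index distinct successful assignments.

*Counting paths.* A good pair with $\nu$ lies has probability
$$|Z|^{-1}p^\nu q^{dL-\nu}=k^{-dL}\exp(\alpha m+o(m)),\tag{3}$$
by (S1) and (2). This proves (F1). Property (T1) follows from the construction and (S1).

Mark window $i$ if $a_i$ or $b_i$ occurs in $h_i$. An unmarked window has no lies, so no value of $f$ there occurs in $h_i$. Given $z$, windows are marked independently, each with probability at most $2dq\le3\delta$. Since $\alpha>0$, the quantity (3) is eventually at least $k^{-dL}$. This proves (T2).

*Exposure and the informed learner.* A non-spread lie is exposed by the query at its node. A spread lie with value $y$ is exposed by any query in its window whose node contains neither $a_i$ nor $y$.

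The positions of the lies depend only on $h$, and the answer at the node of a lie is always its value. In a sparse window with $b_i=*$, an answer $y\in Y_1$ at a node containing neither $a_i$ nor $y$ can only come from a spread lie with value $y$. So all consistent messages agree on the values of the exposed lies. Hence $N\le(k-1)^u$, which is (F2).

The informed learner predicts with $\sigma_{a_i,b_i}$, and switches to $\sigma_{a_i,y}$ when a spread lie with value $y$ is exposed. Every mistake exposes a new lie, so it makes at most $m-u+o(m)$ mistakes.

*The uninformed learner.* An *observed match* of a codeword is a window in which its symbol has been an answer. For $j=1,2$, the learner *identifies* a codeword of $Z_j$ once it has $r_j$ observed matches. It identifies a codeword of $Z_0$ once it has $r_0$ observed matches and passes on the blocks before the furthest block queried.

The learner can run this test, because it knows $h$ on those blocks and, by (S2), knows the $a_i$ there. By (S2) and (S3), only true codewords are identified, and each is identified as soon as it has its $r_j$ observed matches.

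In each window the learner keeps guesses $\hat a$ and $\hat b$, both initially $*$. It predicts $\hat b$ if $\hat b\ne*$ and neither guess occurs in the node. Otherwise it predicts $\hat a$, with a prediction of $*$ treated as a mistake. After a mistake with answer $y$, it updates as follows.

- If $y\in Y_0$, it sets $\hat a=y$. If $\hat a$ was already $y$, it resets $\hat b=*$.
- If $y\in Y_1$ and the window is sparse, it sets $\hat b=y$. If $\hat b$ was already $y$, it resets $\hat a=*$.

When a codeword is identified, its symbols other than $*$ overwrite the corresponding guesses.

Each mistake at an altered node exposes a new non-spread lie. Call the other mistakes *ordinary*, and consider a window whose underlying shape is $\sigma_{a,b'}$. Apart from queries at stray lies, nothing destroys a correct guess, because no ordinary mistake occurs when both guesses are correct.

Consider a stretch of time with no query at a stray lie of this window. After two ordinary mistakes with answer $a$, we have $\hat a=a$ and $\hat b\in\{*,b'\}$, which rules out a third. The same holds for $b'$, with the guesses exchanged. So a window with $j\ge1$ stray lies has at most $4(j+1)$ ordinary mistakes. By (S1), these total $O(m/\lambda)$.

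In a window without stray lies, each guess is always $*$ or correct. An ordinary mistake then occurs only at the first appearance of an answer whose guess is $*$. It either exposes a spread lie or gives a new observed match to an unidentified true codeword.

Altogether, the number of mistakes exceeds the number of exposed lies by at most
$$r_0+r_1+r_2+O(m/\lambda)\le(\zeta/\lambda-\kappa)m+o(m).$$
This proves (F3). ∎

The next lemma stores seeds in earlier messages.

**Lemma 5** *Suppose a family has parameters $(\alpha,\beta,\gamma,\zeta,\Delta)$, where $0<\zeta<\beta$, $\gamma\le1$, $\Delta\ge0$, and $\gamma':=\gamma-\beta\Delta/\zeta\ge0$. Then there is a family with parameters $(\alpha,\beta-\zeta,\gamma',0,0)$. It is tame if the original is tame, and complete if the original is complete.*

**Proof:** Fix a system of size $m$ with $K$ possible queries. Let $R=\lceil m\rceil$, let $n$ be sufficiently large in terms of this system, and put
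$$\ell=\lceil n/\sqrt{\ln n}\rceil,\qquad Q=\left\lfloor\tfrac12(|E|/|Z|)^n\right\rfloor.$$
There is a map $\phi:E^n\to Z^n$ with two properties. First, every fiber has at least $Q$ elements. Second, for every product set $C=C_1\times\dots\times C_n\subseteq E^n$, every $0\le j\le n$, and all $z_1,\dots,z_j$,
$$|\{\mathbf e\in C:\phi_i(\mathbf e)=z_i\text{ for }i\le j\}|\le\ell\max(1,|C||Z|^{-j}).\tag{4}$$
To see this, choose $\phi$ uniformly. A fiber is too small with doubly exponentially small probability in $n$. Each of the $\exp(O_m(n))$ instances of (4) fails with probability at most $(3/\ell)^\ell$, and $\ell\ln\ell/n\to\infty$.

*The new system.* Concatenate $R$ *generations*, each consisting of $n$ copies of the old system. The path set is $P^{Rn}$, there is one seed, and the messages are the tuples $(t_1,\dots,t_R)\in\{1,\dots,Q\}^R$.

The path determines the $n$ old seeds of generation $g+1$. The old messages used in generation $g$ are the $t_g$-th element of the fiber of $\phi$ over those seeds. Generation $R$ uses a fixed fiber. Blocks, lies and marks are inherited. Property (F1) and the claims about tameness and completeness follow.

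Let $C^g\subseteq E^n$ be the product set consistent with the answers in generation $g$, and let $u_g$ count that generation's unexposed lies. Then
$$\ln|C^g|\le\beta u_g+o(nm).\tag{5}$$
Apply (4) with $j=n$, and use $u_g\le nm+o(nm)$. The logarithm of the number of consistent $t_g$ is at most
$$\max(0,\beta u_g-\zeta nm)+o(nm)\le(\beta-\zeta)u_g+o(nm).$$
Summing over $g$ gives (F2).

*The learner.* Suppose the path of generation $g$ has been shown in full. Let $j_g$ be the number of copies in generation $g+1$ whose paths have also been shown in full. The *list* of generation $g$ consists of the members of $C^g$ whose first $j_g$ coordinates under $\phi$ equal the seeds of those copies. The list contains the true tuple and only shrinks. The generation is *resolved* once it has a list with at most $\ell$ members.

On a query in a resolved generation, the learner follows any member of the list. This costs at most $\ell$ mistakes per generation. Every other query is passed to an old learner for its copy. That learner is chosen at the first query to the copy, say copy $i$ of its generation:

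1. If the copy's path is already known, use the informed learner with the correct seed.
2. Otherwise, if the previous generation is resolved, use the informed learner with seed $\phi_i(\mathbf e)$, for any $\mathbf e$ on that generation's list.
3. Otherwise, use the uninformed learner.

A learner that receives impossible input predicts arbitrarily. If a seed chosen in case 2 is wrong, then $\mathbf e$ leaves the list as soon as a later copy is queried, which is before case 2 is used again. So at most $\ell$ copies per generation get wrong seeds. They cost at most $\ell K=o(nm)$ mistakes.

Let $U_g$ be the value of $u_g$ just before the prediction in the last round in which $g$ is unresolved. If there is no such round, let it be the initial value. Let $n_g$ count the copies of generation $g$ that fall in case 3. By (F3), generation $g$ contributes at most
$$nm-\gamma U_g+\Delta mn_g+o(nm)\tag{6}$$
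mistakes.

If $n_{g+1}>0$, then in the round defining $U_g$ we have $n_{g+1}\le j_g+1$. The list then has more than $\ell$ members, so (4) gives $|C^g|>|Z|^{j_g}$. By (5),
$$\Delta mn_{g+1}\le(\beta\Delta/\zeta)U_g+o(nm).$$
Now sum (6), using $n_1\le n$ and $R\to\infty$. The total is at most $Rnm-\gamma'\sum_gU_g+o(Rnm)$. Since $\sum_gU_g\ge u$ and $\gamma'\ge0$, this proves (F3). ∎

The second transformation covers all paths, at the cost of a new seed.

**Lemma 6** *Suppose a tame family has parameters $(\alpha,\beta,\kappa,0,0)$, where $0<\alpha<\beta\le k^{-1/2}$. Then there is a complete family with parameters $(0,\beta,\kappa,\zeta,\kappa/2)$, where $\zeta=(\alpha+\beta)/2$.*

**Proof:** Fix a system with size $m$, $L$ windows and $K$ possible queries. Concatenate $n$ copies, with $n$ sufficiently large in terms of this system. The new message set is $E^n$.

Draw a set $Z$ of $\lceil\exp(\zeta nm)\rceil$ independent seeds. A seed $c$ consists of independent uniform permutations $\pi_{i,t}$ of $Y$, one for each window $i$ and step $t$. For a path $h$ or node $v$, let $h^c$ or $v^c$ result from applying the inverse permutations letter by letter.

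Say that $c$ *fits* a copy if the part of $h^c$ in that copy belongs to $P$. In that case, $c$ and a message $e$ define on the copy the function
$$(i,v)\mapsto\pi_{i,|v|+1}\big(f_{h^c,e}(i,v^c)\big),\tag{7}$$
which avoids $h$. Its lies and their exposing queries are carried over from $f_{h^c,e}$.

*Bad sets.* Two functions *meet* in a window if they take a common value there at nodes of equal length. Two seeds with given messages meet in a window if both fit its copy and their functions (7) meet. Put $s=\lceil nm/\lambda^2\rceil$ and $s'=\lceil nm/100\rceil$. Given $h$, define two kinds of *bad set*:

- nine seeds such that, for some messages, there are $s$ windows in each of which the first seed meets all eight others;
- two seeds that, for some messages, meet in $s'$ windows containing lies of the first.

Fix $h$, all messages, the first seed, and a set $T$ of windows. We claim that another seed $c$ meets the first throughout $T$ with probability at most $(13\delta)^{|T|}$.

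The path $h^c$ is uniform. By (T2), the probability that $c$ fits the relevant copies and has a given $T'\subseteq T$ marked is at most $(3\delta)^{|T'|}$. Given $h^c$, the permutations are independent, and each is uniform subject to $\pi_{i,t}(h^c_{i,t})=h_{i,t}$. By (T1), a function has at most three values at each node length in a window. In an unmarked window, (T2) shows that none of the values of $f_{h^c,e}$ has a prescribed image. A meeting there therefore has conditional probability at most $9d/(k-1)\le10\delta$. Summing over $T'$ proves the claim.

A seed has at most $2nm$ lies. So, for fixed $h$, the expected number of bad sets is at most
$$(|Z||E|^n)^9\left[\binom{nL}s(13\delta)^{8s}+\binom{\lceil2nm\rceil}{s'}(13\delta)^{s'}\right]\le\exp(-s).$$
Here the first factor is at most $\exp(27\beta nm)\le\exp(s)$. The bracket is $O(\delta)^s$, because $nL/s=O(\delta^{-7})$.

Disjoint sets of seeds are independent, so $t$ disjoint bad sets exist with probability at most $\exp(-st)$. There are $k^{ndL}$ paths. Hence, for some $t$ independent of $n$, with high probability no path has $t$ disjoint bad sets.

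Since $\zeta>\alpha$, the number of seeds that fit every copy of a given path is binomial with mean exponential in $n$. By the Chernoff bound and a union bound, with high probability it exceeds $9t$ for every path. Fix $Z$ with both properties.

*The new system.* Given $h$, process $j=1,\dots,n$ in turn. At stage $j$, while the remaining seeds contain a bad set witnessed within the first $j$ copies, delete the first such set. The deletions through stage $j$ depend only on the first $j$ copies of $h$.

At most $9t$ seeds are deleted. Let $z(h)$ be an undeleted seed that fits every copy, and use its functions (7). The system is complete. Properties (F1) and (F2), and the informed half of (F3), follow copy by copy.

*The uninformed learner.* Call the furthest copy queried *open*, and all earlier copies *closed*. The learner knows $h$ on the closed copies. A seed is *viable* if it survives their deletion stages, fits each of them, and has on each a message consistent with the answers there. The true seed is always viable, and the viable set only shrinks.

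Phase 1 lasts while fewer than $s$ windows of closed copies have been queried. It touches at most $s+L$ windows. The learner runs Weighted Majority, which makes $O(r+\log A)$ mistakes if one of its $A$ experts makes at most $r$ (Littlestone and Warmuth, 1994). This bound holds for any number of labels, since on a mistake the correct label has at most half the weight.

An expert consists of a seed and $s+L$ shapes. It uses its $j$-th shape, permuted as in (7), on the $j$-th window touched. By (T1), some expert makes at most $s+L+O(nm/\lambda)$ mistakes. So Phase 1 costs
$$O\big(\ln|Z|+(s+L)\lambda+nm/\lambda\big)=O(nm/\lambda).$$

In Phase 2 at most eight seeds are viable, since nine would form an undeleted bad set. The learner picks a viable *leader*, and replaces it only when it stops being viable.

On a copy that was already closed when the current leader was picked, the learner takes a plurality vote of the consistent pairs of a viable seed and a message. These votes cost at most $n\log_2(8|E|)=O(\beta nm)$ mistakes in total. On every other copy, it runs a fresh instance of the old uninformed learner, translated by the leader's permutations.

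For each leader, set aside its last round and the copy open in that round. These cost at most $8(K+1)$ mistakes. Every remaining copy on which an old learner was run belongs to just one leader, and was closed in that leader's last round.

Let $u_j$ be the current number of unexposed lies of the target in copy $j$. If the copy's leader is the true seed, its run costs at most $m-\kappa u_j+o(m)$.

Now consider a wrong leader. It was viable in its last round, so each of its remaining runs is a legal play of the old game for some message. Such a run costs at most $(1-\kappa)m+\kappa\nu+o(m)$, where $\nu$ counts the *leader's* lies exposed in it. The leader meets the true seed in every window containing such a lie. Neither seed had been deleted, so there are fewer than $s'$ such windows. By (T1), the values of $\nu$ for this leader sum to at most $s'+O(nm/\lambda)$.

Finally, $(1-\kappa)m\le m-\kappa u_j+o(m)$ for every $j$. The total number of mistakes is therefore at most
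$$nm-\kappa u+7\kappa s'+O(nm/\lambda)+o(nm)\le nm-\kappa u+\tfrac\kappa2nm+o(nm).\qquad∎$$

We can now produce the hard classes.

**Lemma 7** *For all sufficiently large $k$, $c_k\ge1/p_k$.*

**Proof:** Apply Lemma 5 to the family of Lemma 2. Since $\zeta<\beta<\lambda$,
$$\gamma'=1-\beta/\lambda+\kappa\beta/\zeta\ge\kappa.$$
Lowering $\gamma$ preserves (F3), so Lemma 6 applies to the result. The family it produces has $\beta/2\le\zeta<\beta$, $\gamma=\kappa$ and $\Delta=\kappa/2$, so Lemma 5 applies again. We obtain a complete family with an uninformed learner that makes at most $m+o(m)$ mistakes.

Take one of its systems and fix a message $e$. Let $X$ consist of the triples $(i,v,\eta)$, where $(i,v)$ is a query and $\eta$ is a partial path covering exactly the blocks before that of $i$. For each path $h$, define
$$F_h(i,v,\eta)=\begin{cases}f_{h,e}(i,v)&\text{if $\eta$ is a prefix of $h$,}\\0&\text{otherwise.}\end{cases}$$
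Let $F$ be the class of all the $F_h$.

A standard learner stores the longest known prefix of $h$, initially empty. If $\eta$ is a prefix of the stored one, it consults the system's learner, answering repeated queries from memory. Otherwise it predicts 0. A mistake of the second kind shows that $\eta$ is a prefix of $h$, and extends the stored prefix by at least one block. There are $o(m)$ blocks, so $\mathrm{opt}_{\rm std}(F)\le m+o(m)$.

A bandit adversary goes through the steps $(i,t)$ in order and records the learner's prediction as $h_{i,t}$. At that step it presents $(i,h_{i,1}\cdots h_{i,t-1},\eta)$, where $\eta$ is the record of the earlier blocks. It always answers "wrong". By completeness, the final record $h$ has a function $F_h\in F$, and this function agrees with every answer. So $\mathrm{opt}_{\rm bandit}(F)\ge dL=m/p$.

Letting $m\to\infty$ gives $c_k\ge1/p$. The required size of $k$ does not depend on $p$, so we may let $p$ decrease to $p_k$. ∎

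## 4. Upper bound

We tune the algorithm of Auer and Long (1999) and Long (2020).

**Lemma 8** *For every $k\ge3$, $c_k\le1/p_k$.*

**Proof:** Let $M=\mathrm{opt}_{\rm std}(F)$ and $\omega=p_k/(1-p_k)$, so that $(k-1)\omega<1$. Keep weighted copies of an optimal standard learner, starting with one copy of weight 1. Predict by weighted plurality.

After a mistake, replace each copy that voted for the prediction by $k-1$ clones. Each clone is told a different one of the remaining labels and gets $\omega$ times its parent's weight. In all other cases, a copy ignores the round.

Some copy has always received only correct labels, so the total weight is at least $\omega^M$. Each mistake multiplies the total weight by at most
$$1-\frac{1-(k-1)\omega}k=\frac{k-1}{k(1-p_k)}=\frac{\exp(-H(p_k))}{1-p_k}=\omega^{p_k}.$$
After $T$ mistakes we have $\omega^M\le\omega^{p_kT}$, so $T\le M/p_k$. ∎

## 5. Putting it together

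Lemmas 7 and 8 give $c_k=1/p_k$ for large $k$. Geneson and Tang (2024, Section 3) proved that $\lim_M\mathrm{opt}_{\rm bs}(k,M)/M$ exists and equals $\sup_M\mathrm{opt}_{\rm bs}(k,M)/M$ for every $k$. This completes the proof of Theorem 1.

## 6. Two open problems

Does $c_k=1/p_k$ hold for all $k\ge3$? The first case asks whether $c_3=1/p_3\approx7.13$. The formula does not extend to $k=2$, where the two models coincide.

Our classes have standard mistake bounds that are enormous compared with $k$, so they give no new lower bound for small $M$. For fixed large $k$, how fast does $M/p_k-\mathrm{opt}_{\rm bs}(k,M)$ grow?

## Appendix A. Proof of Lemma 3

**(a)** Given $(a,b)$, the entropy of $w$ is $d(\ln k-D)$. So in both cases $dD-I(a,b;w)$ is the relative entropy of the law of $w$ from the uniform law. It is positive in the dense case, where the first letter takes each value in $Y_1$ with probability $q>1/k$. By Jensen's inequality, it is at most
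$$\ln\mathbf E\Big[k^d\sum_wW(w\mid a,b)W(w\mid a',b')\Big],$$
where $(a',b')$ is an independent copy of $(a,b)$.

Sum over the letters from last to first. A step contributes a factor $1-(q-p)^2\le1$ if the two shapes differ at its node, and at most $1+kq^2$ otherwise. The shapes differ everywhere unless $a=a'$ or $b=b'\ne*$, an event of probability at most $2\lambda/k$. Since $(1+kq^2)^d\le2$, the expectation is at most $1+2\lambda/k$.

**(b)** Let $A$ be the event that $a$ occurs in $w$. Put $\rho_1=\Pr(A\mid b\ne*)$ and $\rho=\Pr(A)$. By symmetry, conditioning on $a$ changes neither. We have
$$dq(1-2dq)\le q\sum_{t=0}^{d-1}(1-p-q)^t\le\rho_1\le dq.$$
So $\rho_1=\delta(1+O(\delta))$ and $\rho\le\delta\rho_1+pd=O(\delta^2)$. Data processing gives
$$I_2\ge\delta\,\mathrm{KL}(\rho_1\|\rho)\ge\delta\rho_1\big(\ln(\rho_1/\rho)-1\big)\ge\frac{\mu/2-O(1)}\lambda\ge\frac\mu{3\lambda},$$
where $\mathrm{KL}$ is the binary relative entropy.

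**(c)** We have $W(w\mid a,y)=q^d(p/q)^j$, where $j$ counts the steps at which $w$ agrees with the shape. Suppose $a$ occurs $\nu$ times in $w$. Then $j=\nu+1$ if $y$ occurs with no earlier $a$, and $j=\max(\nu-1,0)$ otherwise. So the likelihood is maximized over $Y_1$ by every label absent from $w$. There are at least $k/2$ such labels, which gives the first bound.

If $\nu=0$, then $W(w\mid a,y)\le W(w\mid a,*)$. The posterior probability of $y$ is then at most $\delta/((1-\delta)|Y_1|)\le2\delta/k$. ∎

## Appendix B. Proof of Lemma 4

The true symbols, path and lie values are independent across windows. With $k$ and $p$ fixed, each quantity summed over windows below is bounded. By Chebyshev's inequality, each such sum is within $m^{2/3}$ of its mean with probability tending to 1.

**(S1)** Steps are lies independently with probability $p$, whatever the symbols. So the expected number of lies is $m$. The three kinds of stray lie are bounded as follows.

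- The expected number that are not first in their window is at most $L(pd)^2=O(m\delta^3)$.
- The expected number with values in $Y_0$ is $O(m/\lambda)$.
- Sparse windows contain $O(m\delta)$ lies in expectation. A first lie there fails to be spread with probability at most $\delta+(|Y_0|+d)/(k-1)=O(\delta)$.

The total is $O(m/\lambda)$.

**(S2)** The true codewords pass their tests by Chebyshev's inequality.

Now condition on the true symbols, the path and the lie values. A false codeword still has its prior law. For a set $T$ of windows, let $\tau$ be the corresponding sum of mutual informations. Let $\widetilde\Pr$ draw symbols independently, from the posterior on $T$ and from the prior elsewhere. The score on $T$ is the log-likelihood ratio of these two laws. Hence, for any event $A$,
$$\Pr(\text{passes on }T\text{, and }A)\le\exp(-\tau+m^{2/3})\,\widetilde\Pr(A).\tag{8}$$
Take $T$ to be all the codeword's windows. The expected number of false codewords in $Z_j$ that pass is then at most $\exp(-m^{2/3})$.

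**(S3)** If independent events have probabilities summing to at most $S$, then $r$ or more of them occur with probability at most $(3S/r)^r$.

Suppose window $i$ has $\nu_i$ lies. A uniform symbol of $Y_0$ matches there with probability at most $(1+\nu_i)\lambda/k$, whose mean is $O(\lambda/k)$. For $Z_1$ and $Z_2$ we may therefore take $S=O(m\lambda^2/k)$.

For $j=1,2$ we have $J_j\le L_jdD=O(m\sqrt\lambda)$, so $m/\lambda\le r_j=O(m/\sqrt\lambda)$. The expected number of false codewords with $r_j$ or more matches is at most
$$|Z_j|k^{-r_j}\,O(\lambda^3)^{r_j}\le\exp\big(-m+O(m\mu/\sqrt\lambda)\big),$$
which tends to 0.

For $Z_0$, equation (2) and the bound on $J_1+J_2$ give $m/2\le r_0\le m$. Also,
$$|Z_0|k^{-r_0}\le\exp(2\kappa\lambda m)=\mu^{m/5}.$$
In a sparse window, $f$ takes at most $\nu_i+\mathbf 1[b_i\ne*]$ values in $Y_1$. By Lemma 3(c), under either the prior or the posterior, the probability of a match is at most
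$$\frac2k\Big(\nu_i+\mathbf 1[b_i\ne*]\big(\delta+\mathbf 1[a_i\text{ occurs in }h_i]\big)\Big).$$
The mean of this bound is $O(\delta^2/k)=O(1/(\lambda k))$.

Apply (8), with $T$ the union of the blocks before $B$, and count matches in blocks $1,\dots,B$. Using Lemma 3(b) for $\tau$, we obtain the following bounds. The last column omits a factor $\exp(o(m))$.

| $B$ | $kS/m$ | lower bound on $\tau$ | expected number of false codewords violating (S3) |
|---|---|---|---|
| 1 | $O(\mu^{-1/2})$ | $0$ | $\mu^{m/5}\,O(\mu^{-1/2})^{m/2}$ |
| 2 | $O(1)$ | $m\sqrt\mu/3-o(m)$ | $\mu^{m/5}\,O(1)^m\exp(-m\sqrt\mu/3)$ |
| 3 | $O(\lambda^{5/2})$ | $3m\mu-o(m)$ | $\mu^{m/5}\,O(\lambda^{5/2})^m\lambda^{-3m}$ |

For sufficiently large $k$, each entry in the last column decays exponentially in $m$. ∎
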